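# Optimistic Repairs for Primary Keys and Self-Join-Free Conjunctive Queries: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A repair of an inconsistent database is *optimistic* for a query if it retains all answers to that query. Such repairs justify the upper bounds obtained by parsimonious counting. Amezian El Khalfioui and Wijsen determined the self-join-free conjunctive queries for which parsimonious counting is correct on every database. We ask how hard it is to recognize the individual databases that have an optimistic repair. For primary keys and every fixed self-join-free conjunctive query, we prove that this problem is either in P or NP-complete. The polynomial-time side is a syntactic class, $\mathsf{Coptimism}$, defined by four forbidden patterns, and its algorithm combines recursion with network flows. When the counted and grouping variables together determine all variables, the same dichotomy governs whether the parsimonious upper bound is tight on a given database. This test can be tractable even when computing the least upper bound is NP-hard.

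## 1 Introduction

On a database that violates its primary keys, a counting query may return different numbers on different repairs. Range semantics [3] reports the smallest and the largest of them. Fuxman [9] observed that, for certain queries, the largest is obtained by running `COUNT(DISTINCT ...)` on the inconsistent database itself. Amezian El Khalfioui and Wijsen [4] called his method *parsimonious counting*. They identified the class $\mathsf{Cparsimony}$ of self-join-free conjunctive queries for which it is always correct.

Outside that class, the distinct count remains an upper bound, provided that the counted columns identify the rows of each group on consistent data. The bound is then tight on some databases and loose on others. For example, suppose that employees declare their desks, and that a register lists the occupant and building of each desk. The key of each table is its first column.

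| Table | Rows |
|---|---|
| Seat(Emp, Desk) | (Ada, 1), (Ada, 2), (Bo, 1), (Cy, 2), (Di, 3), (Di, 4), (Ed, 4) |
| Reg(Desk, Emp, Bldg) | (1, Ada, A), (1, Bo, A), (2, Ada, A), (2, Cy, A), (3, Di, B), (4, Di, B), (4, Ed, B) |

```sql
SELECT   Bldg, COUNT(DISTINCT Seat.Emp)
FROM     Seat, Reg
WHERE    Seat.Emp = Reg.Emp AND Seat.Desk = Reg.Desk
GROUP BY Bldg
```

The query returns (A, 3) and (B, 2). The bound for B is attained by seating Di at desk 3 and Ed at desk 4. The bound for A is attained in no repair, since three employees compete for two desks. Can a system tell these two situations apart efficiently?

The bound is attained exactly when a single repair retains all the counted values. Following Fuxman, we call a repair $\mathbf r$ of $\mathbf{db}$ *optimistic* for $q$ if $q(\mathbf r)=q(\mathbf{db})$. For a fixed query $q$, we study the following problem.

> $\mathsf{OPTIMISM}(q)$: given a database $\mathbf{db}$, does $\mathbf{db}$ have an optimistic repair for $q$?

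In the example, this is a bipartite matching problem. In general, small changes to the query can change the complexity. With keys underlined, consider

$$q_{\rm path}(x)=\exists y_1y_2y_3\; R_1(\underline{y_1},x)\wedge R_2(\underline{y_2},y_1)\wedge R_3(\underline{y_3},y_2),$$

$$q_{\rm fork}(x)=\exists y_1y_2y_3\; R_1(\underline{y_1},x)\wedge R_2(\underline{y_2},y_1)\wedge R_3(\underline{y_3},y_1).$$

For the first query, the problem asks for vertex-disjoint paths in a layered graph and is solved by maximum flow. For the second, it turns out to be NP-complete. We locate the boundary for all self-join-free conjunctive queries by means of a decidable syntactic class $\mathsf{Coptimism}$.

**Theorem 1.1 (Main theorem).** *Let $q$ be a self-join-free conjunctive query over a schema with one primary key per relation. If $q\in\mathsf{Coptimism}$, then $\mathsf{OPTIMISM}(q)$ is in P. Otherwise it is NP-complete.*

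The query may be cyclic, and it may have composite keys, constants, repeated variables, and any set of free variables.

Section 2 reviews earlier work, and Sections 3 and 4 set up the tools. Section 5 defines $\mathsf{Coptimism}$. Sections 6 and 7 prove the two halves of Theorem 1.1. Section 8 returns to parsimonious counting, and Section 9 lists open problems. The proofs of the lemmas of Section 6 are in the appendix.

## 2 Related Work

Repairs and range semantics are due to Arenas, Bertossi, and Chomicki [2, 3]. Koutris and Wijsen [12] classified the complexity of consistent answers for primary keys and self-join-free conjunctive queries. That problem asks whether one answer holds in all repairs, whereas ours asks whether all answers hold in one repair.

The closest work is [4], which builds on the optimistic repairs of [9]. It gives a syntactic condition guaranteeing an optimistic repair for every group that is a consistent answer, and it constructs counterexamples when the condition fails. It does not classify the problem of recognizing the databases that have such a repair. We borrow two of its ideas. One is to reconcile witnesses by copying connected pieces from earlier ones [4, Lemma C.1]. The other is to build databases from valuations with prescribed disagreements.

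The same authors later studied rewritings in aggregate logic. They treated greatest lower bounds in [5]. In [6], they showed that the least upper bound of a self-join-free SUM query over non-negative numbers has such a rewriting exactly when the body is $\kappa$-acyclic. These results concern expressibility of the bounds. Our tractable class includes queries that encode matching and flow problems, and also a query whose least upper bound is NP-hard to compute (Section 8).

Whether a *given* set of tuples is jointly possible is a classical question for incomplete databases, where both matching algorithms and NP-hardness arise [1, 14]. In our problem the required set is dictated by the database, and the algorithm relies on this. Matching also appears in the dichotomy for optimal subset repairs [13]. Answer-preserving subinstances are studied in [11], where the aim is small size rather than consistency. To our knowledge, $\mathsf{OPTIMISM}(q)$ has not been classified before.

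## 3 Preliminaries

Each relation name has a set of primary-key positions. Two distinct facts of the same relation *conflict* if they agree on these positions. A *database* is a finite set of facts. It is *consistent* if no two of its facts conflict, and a *repair* is a maximal consistent subset.

**Conjunctive Queries.** Throughout, $q$ is a conjunctive query in which no relation name occurs twice. Its set of variables is $V$, and its set of free variables is $X$. For an atom $F$, we write $\mathsf{vars}(F)$ for its variables and $\mathsf{Key}(F)$ for those at key positions.

An *embedding* in $\mathbf{db}$ is a valuation $\theta$ over $V$ such that $\theta(q):=\{\theta(F)\mid F\text{ an atom of }q\}$ is included in $\mathbf{db}$. Its restriction to $X$ is an *answer*, and $\theta$ is a *witness* of that answer. The set of answers is $q(\mathbf{db})$. For valuations $\theta,\mu$ with the same domain, $\Delta(\theta,\mu)$ is the set of variables on which they differ.

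**Query Graph.** Two variables are *adjacent* if they occur in a common atom. Unlike [4], we include the free variables in this graph. Connectedness and *components* of a set $S\subseteq V$ refer to the induced subgraph, and connected sets are nonempty. The set $N(S)$ consists of the variables outside $S$ that are adjacent to a variable of $S$, and $N[S]:=S\cup N(S)$.

An atom $F$ *meets* $S$ if $\mathsf{vars}(F)\cap S\neq\emptyset$. In that case $\mathsf{vars}(F)\subseteq N[S]$. Two sets *touch* if some atom meets both.

**Exchanges.** The valuation $\mu[W\leftarrow\theta]$ equals $\theta$ on $W$ and $\mu$ elsewhere. Suppose that $\theta$ and $\mu$ agree on $N(W)$. Then $\mu[W\leftarrow\theta]$ maps each atom $F$ meeting $W$ to $\theta(F)$, and each other atom $F$ to $\mu(F)$. It is therefore an embedding whenever $\theta$ and $\mu$ are. This applies in particular when $W$ is a union of components of $\Delta(\theta,\mu)$.

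**Open Sets.** A set $S\subseteq V$ *violates* $F$ if $F$ meets $S$ and $\mathsf{Key}(F)\cap S=\emptyset$. It is *open* if it violates no atom. Equivalently, $V\setminus S$ is closed under the dependencies $\mathsf{Key}(F)\to\mathsf{vars}(F)$. We use the following immediate facts without further mention.

- The facts $\theta(F)$ and $\mu(F)$ conflict if and only if $\Delta(\theta,\mu)$ violates $F$.
- If a union of sets violates $F$, then so does one of the sets.
- A set violates $F$ if and only if one of its components does, because $F$ meets at most one component.

In particular, unions and components of open sets are open.

## 4 Optimistic Repairs

Conjunctive queries are monotone, and every consistent subset extends to a repair. Hence $\mathbf{db}$ has an optimistic repair if and only if one can choose a witness $\theta_a$ for each $a\in q(\mathbf{db})$ so that all sets $\Delta(\theta_a,\theta_b)$ are open. In particular, $\mathsf{OPTIMISM}(q)$ is in NP.

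The next definition describes where such witnesses may differ.

**Definition 4.1.** A *probe* is a connected set that contains a free variable. A *move* is an open probe. A *link* is a connected set of bound variables.

The *hull* $H(S)$ of $S\subseteq V$ is the union of all moves $D$ with $D\cap X\subseteq S$. A *cell* of $S$ is a component of $H(S)\setminus X$.

The hull is open, is monotone in $S$, and depends only on $S\cap X$. Its components are moves, and its free variables lie in $S$.

**Lemma 4.1.** *Let $L$ be a cell of $S$. Then $N(L)\cap H(S)$ is a nonempty subset of $S\cap X$, and every atom meeting $L$ has a key variable in $L\cup(S\cap X)$.*

*Proof.* The component of $H(S)$ that includes $L$ contains a free variable, so $L$ has a neighbor in $H(S)$. Every such neighbor is free, by the maximality of $L$. The second assertion follows because $H(S)$ is open. ∎

**Lemma 4.2.** *Let $\mathbf r$ be consistent.*

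*(a) If $\mu$ is a witness of $a$ in $\mathbf r$ and $b\in q(\mathbf r)$, then $b$ has a witness $\mu'$ in $\mathbf r$ with $\Delta(\mu,\mu')\subseteq H(\Delta(a,b))$.*

*(b) There are witnesses $\theta_a$ in $\mathbf r$, one for each $a\in q(\mathbf r)$, such that every component of every $\Delta(\theta_a,\theta_b)$ is a move.*

*Proof.* Since $\mathbf r$ is consistent, all components in question are open. It suffices to exclude components without free variables.

For (a), choose $\mu'$ with $|\Delta(\mu,\mu')|$ minimum. If a component $C$ had no free variable, then $\mu'[C\leftarrow\mu]$ would be a better choice.

For (b), order the variables and the constants, and let $\theta_a$ be the lexicographically least witness of $a$. Suppose that a component $C$ of $\Delta(\theta_a,\theta_b)$ has no free variable, and that $\theta_a$, say, has the smaller value on the first variable of $C$. Then $\theta_b[C\leftarrow\theta_a]$ is a smaller witness of $b$, a contradiction. ∎

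## 5 The Class $\mathsf{Coptimism}$

**Definition 5.1 (Types).** Relative to a link $L$, a set $S\subseteq V$ has

- type $=$ if $S$ is open and $S\cup L$ is not;
- type $\neq$ if $S\cup L$ is open and $S$ is not;
- type $*$ if both are open.

Informally, suppose that two witnesses differ on $S$, and that each also makes a choice recorded in the variables of $L$. The type says whether the two choices must be equal, must be different, or are unconstrained.

**Definition 5.2 (The class $\mathsf{Coptimism}$).** An *obstruction* in $q$ is one of the following four patterns. The first is

- **(O1)** moves $S_1,S_2$ and touching links $L_1\subseteq S_1$, $L_2\subseteq S_2$, such that neither $S_1\cup L_2$ nor $S_2\cup L_1$ is open.

The other three are triples $(S_1,S_2,L)$, where $S_1,S_2$ are probes and $L$ is a link touching both. Relative to $L$, the types of $S_1$, $S_2$, and $S_1\cup S_2$ are, in this order,

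- **(O2)** $\neq,\ *,\ \neq$;
- **(O3)** $\neq,\ =,\ *$;
- **(O4)** $\neq,\ \neq,\ *$.

The sets in an obstruction may overlap. $\mathsf{Coptimism}$ is the class of self-join-free conjunctive queries without obstructions.

Membership is decidable by inspecting the subsets of $V$. The class is closed under replacing variables with constants, because this does not affect whether sets of the remaining variables are open, connected, or touching.

**Example 5.1.** Each pattern occurs in a small query. In the table, the $x$-variables are free and the $y$-variables are bound.

| Pattern | Atoms | Sets |
|---|---|---|
| (O1) | $R_1(\underline{x_1},y_1),\ R_2(\underline{x_2},y_2),\ R_3(\underline{y_1,y_2})$ | $S_i=\{x_i,y_i\}$, $L_i=\{y_i\}$ |
| (O2) | $R_1(\underline y,x_1),\ R_2(\underline{x_2,y})$ | $S_i=\{x_i\}$, $L=\{y\}$ |
| (O3) | $R_1(\underline{x_1},y),\ R_2(\underline{x_2,y},x_1)$ | $S_i=\{x_i\}$, $L=\{y\}$ |
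| (O4) | those of $q_{\rm fork}$ | $S_i=\{x,y_1,y_{i+1}\}$, $L=\{y_1,y_2,y_3\}$ |

**Example 5.2.** The probes of $q_{\rm path}$ are the initial segments of $x,y_1,y_2,y_3$, and the only move is $V$. Patterns (O1)–(O3) each need a move with a non-open superset. Pattern (O4) needs two non-open probes with an open union. Hence $q_{\rm path}\in\mathsf{Coptimism}$. The same argument applies to the desk query $\exists y\,\mathit{Seat}(\underline x,y)\wedge\mathit{Reg}(\underline y,x,c)$ for a fixed building $c$.

**Lemma 5.1.** *Let $q\in\mathsf{Coptimism}$. If two cells, of possibly different sets, touch, then one includes the other.*

*Proof.* For $i=1,2$, let $L_i$ be a cell of $P_i$, and let $S_i$ be the component of $H(P_i)$ that includes $L_i$. Since (O1) does not occur, we may assume by symmetry that $S_2\cup L_1$ is open. This set is then a move whose free variables lie in $P_2$. So $L_1\subseteq H(P_2)$, and since $L_1$ is a link touching $L_2$, we get $L_1\subseteq L_2$. ∎

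## 6 $\mathsf{Coptimism}$ Admits a Polynomial-Time Algorithm

This section proves the first half of Theorem 1.1.

**Theorem 6.1.** *For every fixed $q\in\mathsf{Coptimism}$, one can decide in polynomial time whether a database has an optimistic repair, and construct one if it does. This remains true if the values of the constants in $q$ are part of the input.*

For a component $B$ of $V\setminus X$, call an atom *inner* if it meets $B$, and *outer* otherwise. A database is *$B$-normal* if the relations of all outer atoms are consistent. The first lemma lets us treat one component at a time.

**Lemma 6.1.** *There is a polynomial-time procedure that, given $\mathbf{db}$, either correctly reports that there is no optimistic repair, or produces a $B$-normal database $\mathbf{db}_B$ for each component $B$ of $V\setminus X$. In the latter case, $\mathbf{db}$ has an optimistic repair if and only if every $\mathbf{db}_B$ has one, and it can be computed from theirs in polynomial time.*

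For the next four lemmas, fix $q\in\mathsf{Coptimism}$, a component $B$, and a $B$-normal database $\mathbf{db}$.

**Definition 6.1.** A set $S\subseteq V$ is *wide* if $B\subseteq H(S)$, and *narrow* otherwise. Let $U$ be the union of all narrow moves, and let $Z:=V\setminus U$.

A *switch* is a wide probe that violates no outer atom. An atom $F$ is *critical* if some switch violates it and $\mathsf{Key}(F)\subseteq Z$.

The *clusters* are the classes of the least equivalence relation on $q(\mathbf{db})$ that relates $a$ and $b$ whenever $\Delta(a,b)$ is narrow.

Subsets of narrow sets are narrow, and the hull of a narrow set is included in $U$. Since $U$ is open, a critical atom has all its variables in $Z$.

Informally, the answers of one cluster can be assumed to share their values on $Z$, while different clusters compete for the key values of critical atoms. In the desk query, each employee is a cluster and the $\mathit{Reg}$-atom is critical.

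**Lemma 6.2.**

*(a) $Z\cap B\neq\emptyset$.*

*(b) Every switch $C$ touches $B$, and $C\cup B$ is open.*

*(c) Every non-open switch violates a critical atom.*

*(d) Every wide move contains a key variable of every critical atom.*

*(e) If $\theta,\mu$ are embeddings in $\mathbf{db}$ and no component of $\Delta(\theta,\mu)$ is a switch, then their answers lie in the same cluster.*

**Definition 6.2.** Let $\mathcal A$ be a cluster and $\tau$ a valuation over $Z$. A *certificate* for $(\mathcal A,\tau)$ is a consistent set $\bigcup_{a\in\mathcal A}\theta_a(q)$, where each $\theta_a$ is a witness of $a$ in $\mathbf{db}$ that extends $\tau$. The pair is *viable* if it has a certificate.

A *selection* consists of a viable pair $(\mathcal A,\tau_{\mathcal A})$ for each cluster $\mathcal A$ such that, for every critical atom $F$, the restrictions of the $\tau_{\mathcal A}$ to $\mathsf{Key}(F)$ are pairwise distinct.

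The next lemma turns viability into a smaller instance of our problem. Its point is that collecting the facts relevant to one cluster creates no further answers.

**Lemma 6.3.** *Let $J$ be the set of embeddings in $\mathbf{db}$ that extend $\tau$ and have their answer in $\mathcal A$. Suppose that every $a\in\mathcal A$ has a witness in $J$. Then the embeddings in $\mathbf{db}_{\mathcal A,\tau}:=\bigcup_{\theta\in J}\theta(q)$ are exactly the members of $J$.*

Certificates of different clusters may conflict on many atoms. The central lemma says that only conflicts on critical atoms matter.

**Lemma 6.4.** *The database $\mathbf{db}$ has an optimistic repair if and only if a selection exists. Given a selection with certificates, an optimistic repair can be computed in polynomial time.*

With several critical atoms, finding a selection resembles multidimensional matching. However, the absence of (O4) arranges the relevant keys in a chain, which yields a flow problem.

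**Lemma 6.5.** *Given all viable pairs, one can find a selection, or determine that none exists, in polynomial time.*

*Proof of Theorem 6.1.* We use induction on the number of bound variables. If there are none, Lemma 6.1 settles the problem. Otherwise, by the same lemma, it suffices to treat a $B$-normal database.

Enumerate its embeddings and compute the clusters. Consider each cluster $\mathcal A$ and each restriction $\tau$ of an embedding to $Z$. If some answer in $\mathcal A$ has no witness extending $\tau$, the pair is not viable.

Otherwise, let $q_\tau$ be obtained from $q$ by replacing each $v\in Z$ with $\tau(v)$. By Lemma 6.3, the pair is viable if and only if $\mathbf{db}_{\mathcal A,\tau}$ has an optimistic repair for $q_\tau$, and such a repair includes a certificate. The query $q_\tau$ is in $\mathsf{Coptimism}$, and it has fewer bound variables by Lemma 6.2(a).

Thus polynomially many recursive calls, on instances of polynomial size, yield all viable pairs with certificates. Lemmas 6.5 and 6.4 finish the computation. The recursion depth is at most $|V|$, a constant. ∎

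## 7 Hardness Outside $\mathsf{Coptimism}$

This section proves the second half of Theorem 1.1, in a slightly stronger form.

**Theorem 7.1.** *If a self-join-free conjunctive query $q$ has an obstruction, then $\mathsf{OPTIMISM}(q)$ is NP-hard. This holds even on databases in which some answer is true in every repair.*

All four reductions use one construction. A *system* has a fixed number of coordinates $1,\dots,k$. Coordinate $i$ has a finite domain and a connected *support* $C_i\subseteq V$. Binary constraints may be imposed on coordinates whose supports touch. A *solution* is a tuple that satisfies all constraints, and its *visible part* is its restriction to the coordinates whose supports contain a free variable.

Two solutions $t,t'$ are *compatible* if $\bigcup\{C_i\mid t_i\neq t'_i\}$ is open. A *transversal* is a set of pairwise compatible solutions with exactly one solution for each visible part that occurs.

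**Lemma 7.1.** *From a system, one can compute in polynomial time a database that has an optimistic repair if and only if the system has a transversal.*

*Proof.* For a tuple $t$, let $\theta_t$ map each variable $v$ to a constant encoding $\{(i,t_i)\mid v\in C_i\}$. Let $\mathbf{db}$ be the union of $\theta_t(q)$ over all solutions $t$.

Let $\theta$ be an embedding in $\mathbf{db}$. Since $q$ is self-join-free, $\theta$ agrees on each atom with $\theta_s$ for some solution $s$. So adjacent variables of $C_i$ carry the same $i$th coordinate, and by connectedness all variables of $C_i$ do. Hence $\theta=\theta_t$ for some tuple $t$. Two touching supports meet a common atom, so $t$ satisfies every constraint.

Thus embeddings correspond to solutions, and answers to visible parts. Finally, $\Delta(\theta_t,\theta_{t'})=\bigcup\{C_i\mid t_i\neq t_i'\}$. ∎

*Proof of Theorem 7.1.* We treat the patterns in turn. In (O2)–(O4), the sets $S_1\cup L$, $S_2\cup L$, and $S_1\cup S_2\cup L$ are open. So in those cases, solutions with different visible parts are compatible whenever they differ in the coordinate supported by $L$.

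**Case (O1).** We reduce from graph 3-colorability [10]. The coordinates are

- a vertex $v$, with support $S_1$;
- an edge $e$, with support $S_2$;
- a vertex together with a color, denoted $\alpha$, with support $L_1$;
- an edge together with a proper coloring of its two ends, denoted $\beta$, with support $L_2$.

The constraints say that the vertex of $\alpha$ is $v$, that the edge of $\beta$ is $e$, and that $\alpha$ is one of the colored ends of $\beta$. The visible parts are the pairs $(v,e)$ with $v\in e$.

Two solutions with the same $v$ and different $e$ are compatible exactly when they share $\alpha$, since $S_2$ is open and $S_2\cup L_1$ is not. Symmetrically, two solutions with the same $e$ and different $v$ are compatible exactly when they share $\beta$. Solutions that differ in both $v$ and $e$ are compatible. Hence a transversal exists if and only if the graph is 3-colorable.

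**Case (O2).** We reduce from set splitting [10]: given a family of nonempty sets, color the elements with $0$ and $1$ so that each set receives both colors. The coordinates are a color $c$ with support $S_1$, a set $e$ of the family with support $S_2$, and an element $p$ with support $L$. The constraints are that $p\in e$, and that $(c,p)$ is arbitrary.

Every pair $(c,e)$ is a visible part. Solutions with different visible parts and the same $p$ are compatible exactly when they share $c$. So a transversal chooses an element of each color in each set, and never uses one element with both colors. This is possible if and only if the family can be split.

**Case (O3).** We again reduce from 3-colorability. The coordinates are a vertex $v$ with support $S_1$, an edge $e$ with support $S_2$, and a color $c$ with support $L$. The constraints are that $v\in e$, and that $(v,c)$ is arbitrary. The first constraint is permitted: $S_1$ violates an atom that $S_1\cup S_2$ does not violate, so $S_1$ and $S_2$ touch.

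The visible parts are the pairs with $v\in e$. Two such pairs must receive equal colors if they share $v$, and different colors if they share $e$. Otherwise they are unconstrained. Hence a transversal exists if and only if the graph is 3-colorable.

**Case (O4).** We reduce from the following problem. Given a simple bipartite graph and a nonempty list of colors from $\{1,2,3\}$ at each left vertex, is there a proper edge coloring in which every edge takes a color from the list of its left end? This includes the restricted timetable problem, which Even, Itai, and Shamir proved NP-complete [8].

The coordinates are a left vertex $u$ with support $S_1$, a right vertex $w$ with support $S_2$, and a color $c$ with support $L$. The sets $S_1$ and $S_2$ touch, as in the previous case. The constraints say that $uw$ is an edge and that $c$ is on the list of $u$.

The visible parts are the edges. Distinct edges of the same color are compatible exactly when they differ at both ends. So transversals are precisely the required edge colorings.

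**Adding a consistent answer.** In each case, add a new value $\bot$ to every domain, and add the pair $(\bot,\bot)$ to every listed constraint. The listed constraints connect all coordinates, so the only new solution is $(\bot,\dots,\bot)$. It has a new visible part. It is compatible with every other solution, because the union of all supports is open in each case. The existence of a transversal is therefore unaffected. The facts of the new embedding conflict with no other fact, so they belong to every repair. ∎

Theorems 6.1 and 7.1, together with membership in NP, prove Theorem 1.1.

## 8 Comparison with $\mathsf{Cparsimony}$

Let $p(\vec z)$ be a self-join-free conjunctive query whose free variables $\vec z$ serve as grouping variables. Let $\vec x$ be a tuple of its bound variables. For a tuple $\vec c$ of constants, let $p^{\vec x}_{\vec c}$ be obtained by making $\vec x$ free and replacing $\vec z$ with $\vec c$. Membership of this query in $\mathsf{Coptimism}$ does not depend on $\vec c$. The *parsimonious upper bound* for the group $\vec c$ is $|p^{\vec x}_{\vec c}(\mathbf{db})|$.

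**Corollary 8.1.** *Assume that the key dependencies of $p$ imply $\vec z\vec x\to\mathsf{vars}(p)$. Consider the problem of deciding, given $\mathbf{db}$ and $\vec c$, whether the parsimonious upper bound equals the maximum of* `COUNT(*)` *for the group $\vec c$ over all repairs. This problem is in P if $p^{\vec x}_{\vec c}\in\mathsf{Coptimism}$, and NP-complete otherwise. Hardness holds even when $\vec c$ is a consistent answer to $p$.*

*Proof.* By the assumption, each answer to $p^{\vec x}_{\vec c}$ in a repair $\mathbf r$ has exactly one witness. So `COUNT(*)` for the group equals $|p^{\vec x}_{\vec c}(\mathbf r)|$. This reaches the bound if and only if $\mathbf r$ is optimistic. Now apply Theorems 6.1 and 7.1. ∎

The last assertion of the corollary matters because range semantics, as defined in [4], reports only groups that are consistent answers.

For a query in $\mathsf{Cparsimony}$, the variables to be counted form what [4] calls a *minimal id-set*.

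**Proposition 8.1.** *If $p\in\mathsf{Cparsimony}$ has minimal id-set $\vec x$, then $p^{\vec x}_{\vec c}\in\mathsf{Coptimism}$.*

*Proof.* By [4, Lemma 6.2], every database on which $\vec c$ is a consistent answer to $p$ has an optimistic repair for $p^{\vec x}_{\vec c}$. If there were an obstruction, the reduction of Theorem 7.1, applied to a no-instance, would give a database contradicting this. ∎

The converse fails. The desk query is in $\mathsf{Coptimism}$, yet building A in Section 1 is a consistent answer without an optimistic repair. The next example shows a larger gap.

**Example 8.1.** Let
$$p(z)=\exists x_1x_2x_3y\;R_0(\underline z)\wedge\bigwedge_{i=1}^3\big(R_i(\underline{x_i},y)\wedge R_i'(\underline{x_i},y)\big).$$
Computing the least upper bound of its count is NP-hard [4, proof of Proposition 4.1].

Take $\vec x=x_1x_2x_3$. The only link of $p^{\vec x}_c$ is $\{y\}$, which excludes (O1). A probe of type $\neq$ would have to omit $y$, and hence be some $\{x_i\}$. These sets are open, which excludes (O2)–(O4). So one can decide in polynomial time whether the parsimonious upper bound is tight, although the least upper bound itself is NP-hard to compute.

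## 9 Conclusion and Future Work

For primary keys and self-join-free conjunctive queries, the existence of an optimistic repair is either in P or NP-complete, and four patterns account for all hard cases. For the queries of Corollary 8.1 on the tractable side, a system can report with each parsimonious upper bound whether it is attained, and can exhibit a repair that attains it.

Several questions remain. We have not determined which tractable cases are first-order expressible or in logarithmic space. Our membership test for $\mathsf{Coptimism}$ is exponential in the size of the query, and a faster one may exist. Lower bounds lead to the analogous question for the *pessimistic* repairs of [9], which return only consistent answers. Finally, our proofs use self-join-freeness throughout.

## Appendix A: Proofs for Section 6

### Proof of Lemma 6.1

We use the chase for functional dependencies [7]. Let $A:=q(\mathbf{db})$. Extend each $a\in A$ to a valuation $\nu_a$ by giving each bound variable a fresh value used nowhere else.

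Repeat the following step as long as some $\nu_a,\nu_b$ agree on the key variables of an atom $F$ but differ on a variable $v\in\mathsf{vars}(F)$. If $v$ is free, reject. Otherwise, replace the value $\nu_b(v)$ with $\nu_a(v)$ everywhere. Each step removes a value, so this takes polynomial time. If it does not reject, the resulting set $\mathbf g:=\bigcup_a\nu_a(q)$ is consistent.

Let $\mathbf{db}_B$ consist of the relations of $\mathbf{db}$ for the inner atoms and those of $\mathbf g$ for the outer atoms. It is $B$-normal. Inner and outer atoms share only free variables, so $A\subseteq q(\mathbf{db}_B)$. Reject if this inclusion is strict for some $B$.

Suppose that $\mathbf{db}$ has an optimistic repair $\mathbf r$, and choose a witness $\theta_a$ in $\mathbf r$ for each $a\in A$. Since $\mathbf r$ is consistent, every chase step preserves the invariant
$$\nu_a(v)=\nu_b(v)\ \Longrightarrow\ \theta_a(v)=\theta_b(v).$$
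Hence the chase does not reject, and $h(\nu_a(v)):=\theta_a(v)$ is well defined on the fresh values.

Take any embedding in $\mathbf{db}_B$, and apply $h$ to its values on the bound variables outside $B$. The result is an embedding in $\mathbf{db}$ with the same answer. So $q(\mathbf{db}_B)=A$. Moreover, the inner relations of $\mathbf r$ and the outer relations of $\mathbf g$ form a consistent subset of $\mathbf{db}_B$ that retains all of $A$.

Conversely, suppose that we did not reject, and that each $\mathbf{db}_B$ has an optimistic repair $\mathbf r_B$. For the atoms meeting $B$, take the relations of $\mathbf r_B$. For the atoms without bound variables, take the relations of $\mathbf g$, which are included in $\mathbf{db}$. Together they form a consistent subset of $\mathbf{db}$ that retains all of $A$. ∎

### Proof of Lemma 6.2

(a) The set $U\cap B$ is the union of those cells of narrow sets that lie in $B$. Each of them is a proper subset of $B$. If there are none, then $B\subseteq Z$.

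Otherwise, take a maximal such cell $L$ and a neighbor $y\in B\setminus L$. If $y\in U$, then a cell of a narrow set contains $y$. By Lemma 5.1 it strictly includes $L$, which is impossible. So $y\in Z$.

(b) Since $C$ is wide, $B$ is a cell of $C$. By Lemma 4.1, $C$ touches $B$, and $C\cup B$ violates no inner atom. Outer atoms do not meet $B$ and are not violated by $C$.

(c) Let $C$ be a non-open switch. Choose a maximal non-open switch $C'$ with $C\subseteq C'\subseteq C\cup U$. Let $F$ be an atom that $C'$ violates. It is inner.

Suppose that $\mathsf{Key}(F)$ intersects a narrow move $E$. Then $E$ touches both $C'$ and $B$. The set $C'\cup E$ is a strictly larger switch, so it is open. The set $E\cup B$ is not open, since otherwise it would be a move showing that $E$ is wide. By (b), the triple $(C',E,B)$ is an obstruction (O3), a contradiction.

Therefore $\mathsf{Key}(F)\subseteq Z$, and $F$ is critical. Since $F$ does not meet $U$, the set $C$ violates $F$.

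(d) Let a switch $C$ violate $F$, and let $D$ be a wide move disjoint from $\mathsf{Key}(F)$. Then $C\cup D$ violates $F$. Since $D$ is also a switch, (b) shows that $(C,D,B)$ is an obstruction (O2), a contradiction.

(e) By $B$-normality, no component of $\Delta(\theta,\mu)$ violates an outer atom. So all components are narrow. Exchanging them one at a time leads from $\theta$ to $\mu$ through embeddings whose consecutive answers differ on narrow sets. ∎

### Proof of Lemma 6.3

Every embedding in $\mathbf{db}_{\mathcal A,\tau}$ extends $\tau$. Let $Q$ be a component of $U$. Since $N(Q)\subseteq Z$, any two embeddings that extend $\tau$ can be exchanged on $Q$.

**Claim 1.** *If $\theta,\mu\in J$, then $\theta[Q\leftarrow\mu]\in J$.*

By the definition of clusters and the hypothesis on $J$, there is a sequence $\theta=\theta_0,\dots,\theta_k=\mu$ in $J$ whose consecutive answers differ on narrow sets. Consecutive answers of the embeddings $\theta[Q\leftarrow\theta_i]$ differ on subsets of these sets. So they all lie in $\mathcal A$, which proves the claim.

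**Claim 2.** *Some atom $F_Q$ meets every switch included in $Q$.*

If $Q$ is narrow, it includes no switch, and any atom will do. Otherwise $Q$ is a wide move disjoint from $Z$. By Lemma 6.2(d) there is no critical atom, so by Lemma 6.2(c) every switch is open.

The set $Q$ touches the connected set $B$ but does not include it, by Lemma 6.2(a, b). So there is a variable $y\in N(Q)\cap B$, and $y\in Z$. Note that $y$ occurs only in inner atoms.

If $E$ is a narrow move adjacent to $y$, then $E\cup\{y\}$ is not open, since otherwise $y\in U$. As $E$ itself is open, we obtain:
$$\text{some atom has } y \text{ as a non-key variable and does not meet } E.\tag{1}$$
Such an $E$ exists, because $Q$ is a union of narrow moves. Fix any atom $F_Q$ with $y\in\mathsf{vars}(F_Q)\setminus\mathsf{Key}(F_Q)$.

Let $C\subseteq Q$ be a switch, and suppose that it is not adjacent to $y$. Since $Q$ is connected, there is a sequence $C,E_1,\dots,E_k$ in which the $E_i$ are narrow moves, consecutive sets touch, and $E_k$ is adjacent to $y$. In a shortest such sequence, only $E_k$ is adjacent to $y$. Then $C\cup E_1\cup\dots\cup E_k\cup\{y\}$ is a switch that violates the atom given by (1) for $E_k$. This contradicts the fact that all switches are open.

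So $C$ is adjacent to $y$. Then $C\cup\{y\}$ is a switch, and hence open. It follows that $C$ intersects $\mathsf{Key}(F_Q)$, which proves the claim.

Now let $\nu$ be an embedding in $\mathbf{db}_{\mathcal A,\tau}$. For each $Q$, choose $\theta_Q\in J$ with $\theta_Q(F_Q)=\nu(F_Q)$. The embeddings $\theta_Q$ and $\theta_Q[Q\leftarrow\nu]$ differ only within $Q\setminus\mathsf{vars}(F_Q)$. By Claim 2 and Lemma 6.2(e), $\theta_Q[Q\leftarrow\nu]\in J$. Starting from any member of $J$ and applying Claim 1 once for each $Q$, we obtain $\nu\in J$. The converse inclusion is immediate. ∎

### Proof of Lemma 6.4

**Only if.** In an optimistic repair, choose witnesses $\theta_a$ as in Lemma 4.2(b). If $\Delta(a,b)$ is narrow, then $\Delta(\theta_a,\theta_b)\subseteq U$. So the witnesses of a cluster $\mathcal A$ have a common restriction $\tau_{\mathcal A}$ to $Z$, and $(\mathcal A,\tau_{\mathcal A})$ is viable.

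If $a$ and $b$ lie in different clusters, some component of $\Delta(\theta_a,\theta_b)$ is a wide move, by Lemma 6.2(e). By Lemma 6.2(d), the two witnesses differ on the key of every critical atom. So we have a selection.

**If.** Take a selection with certificates $\mathbf r_{\mathcal A}$, and let $\mathbf d$ be their union. For a critical atom $F$, the only fact of its relation in $\mathbf r_{\mathcal A}$ is $\tau_{\mathcal A}(F)$. So $\mathbf d$ has no conflict on a critical or outer atom. By Lemma 6.2(c),
$$\text{for embeddings }\theta,\mu\text{ in }\mathbf d,\text{ every wide component of }\Delta(\theta,\mu)\text{ is open.}\tag{2}$$

We add the clusters one at a time. Let $A_0$ be the union of the clusters treated so far, and let $\mathbf r\subseteq\mathbf d$ be consistent with $A_0\subseteq q(\mathbf r)$. Let $M$ be the set of embeddings in $\mathbf r$ whose answers lie in $A_0$. After discarding unused facts, we may assume that $\mathbf r=\bigcup_{\mu\in M}\mu(q)$.

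For the next cluster $\mathcal A$, add to $\mathbf r$ all facts of $\mathbf r_{\mathcal A}$ that conflict with no fact of $\mathbf r$. This takes polynomial time and gives a consistent set. We show that it contains a witness of each $a\in\mathcal A$.

Let $\theta$ be a witness of $a$ in $\mathbf r\cup\mathbf r_{\mathcal A}$ with as few facts outside $\mathbf r$ as possible. It has the following property.

> **Exchange Property.** If $W\subseteq V\setminus X$ and some $\mu\in M$ agrees with $\theta$ on $N(W)$, then $\theta(F)\in\mathbf r$ for every atom $F$ meeting $W$.

Indeed, otherwise $\theta[W\leftarrow\mu]$ would be a better witness of $a$.

It suffices to prove that no fact of $\theta(q)$ conflicts with a fact of $\mathbf r$. Suppose otherwise. Then $\Delta:=\Delta(\theta,\mu)$ is non-open for some $\mu\in M$. Choose such a $\mu$ minimizing first $|\Delta\cap X|$ and then $|\Delta|$. We derive a contradiction in five steps.

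**Step 1: every component of $\Delta$ is a probe.** Suppose that a component $C$ has no free variable. By the Exchange Property, $\theta$ maps all atoms meeting $C$ into $\mathbf r$. So $C$ is open, and $\mu[C\leftarrow\theta]\in M$. This embedding differs from $\theta$ on the smaller non-open set $\Delta\setminus C$, contrary to the choice of $\mu$.

**Step 2: every component $C$ of $\Delta$ satisfies $C\subseteq H(C)$.** A wide component is a move by (2), so assume that $C$ is narrow. The answer of $\mu[C\leftarrow\theta]$ is in the same cluster as that of $\mu$, and hence in $A_0$. By Lemma 4.2(a), it has a witness $\mu'\in M$ with $\Delta(\mu,\mu')\subseteq H(C)$. This witness differs from $\theta$ on fewer free variables than $\mu$ does, so $\Delta(\theta,\mu')$ is open.

Suppose that $C\cup H(C)$ violates an atom $G$. Since $H(C)$ is open, $C$ violates $G$, and so $\mu(G)$ conflicts with $\theta(G)$. Since $H(C)$ is disjoint from $\mathsf{Key}(G)$ and $\mathbf r$ is consistent, $\mu'(G)=\mu(G)$. This contradicts the openness of $\Delta(\theta,\mu')$.

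Thus $C\cup H(C)$ is open. Its component that includes $C$ is a move whose free variables lie in $C$. Hence $C\subseteq H(C)$.

**Step 3: choosing a cell.** For a component $C$ of $\Delta$ and a cell $L$ of $C$, put
$$C^L:=C\cup(H(C)\setminus L).$$
This is $C$ together with all other cells of $C$. By Step 2 and Lemma 4.1,
$$C^L\text{ is a probe},\qquad C^L\cup L=H(C)\text{ is open},\qquad C^L\cap N[L]=C\cap N[L].\tag{3}$$
It follows that $C^L$ violates exactly those atoms that meet $L$ and are violated by $C$.

Some component $C$ violates an atom $F$. The open set $H(C)\supseteq C$ contains a key variable of $F$. This variable is not in $C$, so it is bound and lies in a cell $L$ of $C$. Among all triples $(C,F,L)$ in which $C$ is a component of $\Delta$ violating $F$, and $L$ is a cell of $C$ that $F$ meets, fix one with $|L|$ maximum.

By $B$-normality $F$ is inner, so $L\subseteq B$. By (2), $C$ is narrow, so $L\neq B$.

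**Step 4: if a component $C'$ of $\Delta$ touches $L$, then $H(C')$ contains no bound variable of $N(L)$.** Otherwise, such a variable lies in a cell $L'$ of $C'$, and $L\subsetneq L'$ by Lemma 5.1. Let $D:=(C')^{L'}$. By the maximality of $|L|$, the set $D$ is open. By (3), so is $D\cup L'$.

Moreover, $\mathsf{Key}(F)\subseteq N[L']$ and $D\cap N[L']\subseteq\Delta$. Since $\Delta$ violates $F$, the set $D$ is disjoint from $\mathsf{Key}(F)$. Finally, $D\supseteq C'$ touches $L$. There are two cases.

- If $D\cup L$ is open, then $(C^L,D,L)$ is an obstruction (O2), because both $C^L$ and $C^L\cup D$ violate $F$.
- If $D\cup L$ is not open, then $(D\cup L,D,L')$ is an obstruction (O2).

Both cases contradict $q\in\mathsf{Coptimism}$.

**Step 5: the contradiction.** Let $C_1,\dots,C_k$ be the components of $\Delta$ that touch $L$. Since $L$ has a neighbor in $B$, Step 4 shows that they are all narrow. So the answers $a_j$ of the embeddings $\mu[C_1\cup\dots\cup C_j\leftarrow\theta]$ all lie in the cluster of the answer of $\mu$.

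Starting from $\mu_0:=\mu$, Lemma 4.2(a) gives witnesses $\mu_j\in M$ of $a_j$ with $\Delta(\mu_{j-1},\mu_j)\subseteq H(C_j)$. We show that $\mu_k$ agrees with $\theta$ on every $v\in N(L)$. Note that $\Delta\cap N(L)\subseteq C_1\cup\dots\cup C_k$.

- If $v$ is free, then $\mu_k(v)=a_k(v)=\theta(v)$.
- If $v$ is bound, then it lies in no $H(C_j)$ by Step 4, and hence in no $C_j$ by Step 2. So $\mu_k(v)=\mu(v)=\theta(v)$.

The Exchange Property, applied to $W=L$, now gives $\theta(F)\in\mathbf r$. But $\theta(F)$ conflicts with $\mu(F)\in\mathbf r$, and $\mathbf r$ is consistent. This is the desired contradiction. ∎

### Proof of Lemma 6.5

If no atom is critical, it suffices to pick any viable pair for each cluster. So assume that critical atoms exist.

**Removing redundant keys.** For a critical atom $F$, let $F^\circ$ be the closure of $\mathsf{Key}(F)$ under the dependencies $\mathsf{Key}(G)\to\mathsf{vars}(G)$ of the outer atoms $G$. It has three properties.

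- $F^\circ\subseteq Z$, because $U$ is open.
- A switch disjoint from $\mathsf{Key}(F)$ is disjoint from $F^\circ$, because it violates no outer atom.
- Two embeddings that agree on $\mathsf{Key}(F)$ agree on $F^\circ$, by $B$-normality.

Let $Z_1,\dots,Z_m$ be the distinct inclusion-minimal sets of this form, with $Z_j=F_j^\circ$. A choice of viable pairs is a selection if and only if, for each $j$, the chosen valuations have pairwise distinct restrictions to $Z_j$.

Let $W_j$ be the union of all switches disjoint from $Z_j$. No component of $V\setminus Z_j$ violates an outer atom. Therefore $W_j$ is the union of the wide components of $V\setminus Z_j$, and these are switches. In particular, $N(W_j)\subseteq Z_j$. Also, $F_j$ meets $W_j$, because some switch violates $F_j$.

**Claim 1.** *The sets $W_j$ form a chain under inclusion.*

Suppose that $W_i$ and $W_j$ are incomparable. Then some component $C$ of $W_i$ intersects $Z_j$, and some component $C'$ of $W_j$ intersects $Z_i$. By Lemma 6.2(d), neither is open. If $C\cup C'$ were open, then $(C,C',B)$ would be an obstruction (O4), by Lemma 6.2(b).

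So $C\cup C'$ violates an atom $F$, and by symmetry we may assume that $C$ violates $F$. Then $\mathsf{Key}(F)\subseteq N(C)\subseteq Z_i\subseteq Z$. Hence $F$ is critical and $F^\circ\subseteq Z_i$. By minimality, $F^\circ=Z_i$. But the switch $C'$ is disjoint from $\mathsf{Key}(F)$, and therefore from $Z_i$. This contradiction proves the claim.

Renumber so that $W_1\subseteq\dots\subseteq W_m$.

**Claim 2.** *Let $(\mathcal A,\tau)$ and $(\mathcal A',\tau')$ be viable pairs whose valuations agree on $Z_j$. Then there is a viable pair $(\mathcal A,\sigma)$ such that $\sigma$ agrees with $\tau$ on $Z_1,\dots,Z_j$, and with $\tau'$ on $Z_j,\dots,Z_m$.*

Let $\sigma$ equal $\tau$ on $Z\cap W_j$ and $\tau'$ on $Z\setminus W_j$. Let $\mathbf r$ and $\mathbf r'$ be certificates for the two pairs. Form $\mathbf s$ by taking the relations of $\mathbf r$ for the atoms meeting $W_j$, and the relations of $\mathbf r'$ for the other atoms. Then $\mathbf s$ is consistent.

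Let $a\in\mathcal A$, and let $\theta$ be a witness of $a$ in $\mathbf r$ that extends $\tau$. Let $\theta'$ be any witness in $\mathbf r'$ of an answer in $\mathcal A'$ that extends $\tau'$. Since $N(W_j)\subseteq Z_j$, the valuation $\nu:=\theta[W_j\leftarrow\theta']$ is an embedding. The set $\Delta(\nu,\theta')$ is disjoint from $W_j\cup Z_j$, so it includes no switch. By Lemma 6.2(e), the answer of $\nu$ lies in $\mathcal A'$.

This answer has a witness $\mu$ in $\mathbf r'$ that extends $\tau'$. Then $\mu[W_j\leftarrow\theta]$ is a witness of $a$ in $\mathbf s$ that extends $\sigma$. Hence $(\mathcal A,\sigma)$ is viable.

For $i\geq j$, the set $Z_i$ is disjoint from $W_i\supseteq W_j$, so $\sigma$ agrees with $\tau'$ on $Z_i$. For $i\leq j$, we have $\mathsf{Key}(F_i)\subseteq N[W_i]\subseteq W_j\cup Z_j$, so $\sigma$ agrees with $\tau$ on $\mathsf{Key}(F_i)$. Both valuations extend to embeddings, so they also agree on $Z_i$. This proves the claim.

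**The network.** Build a directed graph with layers $0,\dots,m$. Layer $0$ consists of the clusters. For each viable pair $(\mathcal A,\tau)$, add the path
$$\mathcal A\to(1,\tau|_{Z_1})\to\dots\to(m,\tau|_{Z_m}).$$

Every path from layer $0$ to layer $m$ arises from a single viable pair. To see this, note that its first edge does. If one viable pair accounts for its first $j$ edges and another for the next edge, then Claim 2 combines them into a pair that accounts for the first $j+1$ edges.

Consequently, a selection exists if and only if there are vertex-disjoint paths to layer $m$, one from each cluster. A maximum-flow computation with unit vertex capacities decides this and finds the paths. The corresponding viable pairs can then be read from the given list. ∎
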